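# Call Center Staffing over Long Horizons with Logarithmically Many Replications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of simulation replications needed to staff a call center that has a service level constraint in each of $p$ periods. Atlason, Epelman, and Henderson (2004) bounded the error probability of the sample average approximation by $\alpha e^{-\beta n}$, where $n$ is the sample size and $\alpha$ grows with the number of staffing plans, and so can be exponential in $p$. We consider a first-come, first-served queue with time-varying Poisson arrivals and i.i.d. service times that have an exponential moment. Call volumes per period are of order $\lambda$, staffing levels are $O(\lambda)$, the waiting limit is bounded, and the service targets are bounded away from zero. For a service level tolerance $\delta$, we replace the number of plans by $p\exp(O(\lambda\log^5(\lambda/\delta)))$. Hence $O(\delta^{-2}(\lambda\log^5(\lambda/\delta)+\log p))$ replications suffice. Neither concavity nor a stability condition is assumed. Examples show that the term $\log p$ is necessary, that the term in $\lambda$ is necessary up to logarithmic factors, and that without Poisson arrivals the sample size may have to be linear in $p$.

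**Keywords:** sample average approximation, call centers, sample complexity, many-server queues, cutting planes

## 1. Introduction

In this paper we determine how the sample size needed for simulation-based staffing depends on the length of the planning horizon. A manager divides the horizon into $p$ periods and seeks the cheapest staffing plan under which a prescribed fraction of the calls in every period is answered in time. The service levels are estimated from $n$ replications, and the same replications are used for every plan. The resulting optimization problem is the sample average approximation (SAA). There can be exponentially many plans, so the optimizer may find one that is acceptable only on the sample.

Atlason, Epelman, and Henderson (2004), hereafter AEH, proved in their theorem 8 that if some optimal plan satisfies all constraints strictly, then the SAA identifies optimal plans with probability at least $1-\alpha e^{-\beta n}$. Their constant $\alpha$ contains one term for every infeasible plan that costs no more than the optimum.

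Explicit bounds of this type were given by Kleywegt, Shapiro, and Homem-de-Mello (2002) for stochastic objectives and by Wang and Ahmed (2008) for expected value constraints. For a set $Y$ of plans and a tolerance $\delta$, they call for a sample size of order $\delta^{-2}\log(p|Y|)$. This is at least linear in $p$ when each period offers a choice of staffing levels. Exponential convergence has also been established for multiskill and multistage staffing (Cezik and L'Ecuyer, 2008; Ta et al., 2021). To our knowledge, the bound obtained by counting plans has remained the best one for the AEH problem.

General theory leaves little room for improvement. Cheng et al. (2026) show that minimizing a Lipschitz stochastic objective over the integer points of a box requires a sample size linear in the dimension. The work closest in spirit to ours is that of Xie, Ma, and Xin (2024), who obtain horizon-free bounds for the time-averaged cost of base-stock inventory policies under arbitrarily dependent demand. We shall see that no such distribution-free result holds for period-by-period service constraints.

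Our main result concerns the $M(t)/G/s(t)$ queue under assumption 1 below. The service times have an exponential moment, call volumes per period are of order $\lambda$, staffing is $O(\lambda)$, the waiting limit is bounded, and the targets are bounded away from zero. We prove that
$$
n=O\Big(\delta^{-2}\big[\lambda\log^5(\lambda/\delta)+\log(p/\eta)\big]\Big)
$$
replications ensure, with probability at least $1-\eta$, that every plan feasible for the SAA is within $\delta$ of its target in every period. The SAA itself is unchanged, and the costs and tours are arbitrary. The dependence on the horizon thus falls from $p$ to $\log p$. We also show that both terms in the bound are needed, the first up to logarithmic factors.

The difficulty is that the plans under consideration need not have short memory. They may overload the queue for long stretches, and staffing may jump arbitrarily from one period to the next. Mixing estimates for a stable queue with constant staffing, such as those of Nguyen, Varma, and Maguluri (2025), therefore do not apply. We show that *the service level constraints themselves force the queue to forget its past*. An induction over the periods then reduces the analysis to staffing patterns in short windows.

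The new bound improves on counting plans when $p$ is large compared with $\lambda\log^5(\lambda/\delta)$. We have not optimized the constants, and the bound is not intended as a numerical prescription.

Section 2 describes the model, and section 3 establishes the loss of memory. Section 4 contains the convergence theorem and an application to cutting planes. Lower bounds are given in section 5, and section 6 concludes.

## 2. Call center staffing

### 2.1. Formulation and notation

Period $i$ is the interval $[i-1,i)$, for $i=1,\dots,p$. A plan is a vector $y\in\mathbb Z_+^p$. Its staffing function is $s(t)=y^i$ during period $i$. For $t\ge p$ we may take either $s(t)=0$ or $s(t)=y^p$. Let $Y$ be the finite set of plans that can be covered by a permitted collection of tours, and let $f(y)$ be the least cost of covering $y$.

The system is initially empty. Calls arrive during $[0,p)$ at times $a_1\le a_2\le\cdots$ and have service times $\sigma_1,\sigma_2,\dots$. They are answered in order of arrival. As in AEH, a service is never interrupted when staffing falls. Thus call $k$ starts at time
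$$
b_k=\min\big\{t\ge\max(a_k,b_{k-1}):\ \#\{j<k:b_j+\sigma_j>t\}<s(t)\big\},\tag{1}
$$
where $b_0=0$ and $\min\emptyset=\infty$. The call is *on time* if $b_k\le a_k+\tau$.

Let $N[u,t)$ count the arrivals in $[u,t)$, and put $N^i=N[i-1,i)$ and $\Lambda^i=E[N^i]$. Let $S^i(y,\xi)$ be the number of calls of period $i$ that are on time, where $\xi$ collects the arrival and service times. The service level of period $i$ is $E[S^i]/\Lambda^i$, and its target is $l^i$. With $G^i=S^i-l^iN^i$ and $g^i(y)=E[G^i(y,\xi)]$, the staffing problem is
$$
\min\{f(y):y\in Y,\ g(y)\ge0\}.\tag{2}
$$

We call $y$ *$\delta$-feasible* if $g^i(y)\ge-\delta\Lambda^i$ for all $i$, and *$\delta$-interior* if $g^i(y)\ge\delta\Lambda^i$ for all $i$. A *$\delta$-solution* is a $\delta$-feasible plan that costs no more than any $\delta$-interior plan.

### 2.2. Sample average approximation

For independent replications $\xi^1,\dots,\xi^n$, let $\bar g_n(y)=n^{-1}\sum_jG(y,\xi^j)$. The SAA is
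$$
\min\{f(y):y\in Y,\ \bar g_n(y)\ge0\}.\tag{3}
$$
Write $Y^*$ and $Y_n^*$ for the sets of optimal solutions of (2) and (3). Following AEH, let $Y_0^*=\{y\in Y^*:g(y)>0\}$, and let $Y_1$ be the set of plans that are infeasible for (2) and cost no more than its optimal value.

### 2.3. Assumptions on the queue

**Assumption 1.** There are an integer $\kappa\ge2$ and a number $\lambda\ge1$ with the following properties.

1. The arrivals form a Poisson process with an arbitrary rate function satisfying $\lambda/\kappa\le\Lambda^i\le\kappa\lambda$ for all $i$.
2. The service times are i.i.d. and independent of the arrivals, with $P[\sigma\ge1/\kappa]\ge1/\kappa$ and $E[e^{\sigma/\kappa}]\le\kappa$.
3. We have $\tau\le\kappa$, $1/\kappa\le l^i\le1$, and $y^i\le\kappa\lambda$ for all $i$ and all $y\in Y$.

This covers the $M(t)/M/s(t)$ example of AEH, as well as gamma, phase-type and bounded service times.

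Assumption 1 is in force through section 4. The letters $C$ and $c$ denote positive constants that depend only on $\kappa$ and may change from line to line. We fix $0<\delta\le1/(2\kappa)$ and write
$$
\chi=\log(\lambda/\delta)>1.
$$

## 3. Loss of memory under service level constraints

In this section we show that a plan with adequate service before period $i$ has nearly the same service level in period $i$ as it would if the distant past were erased. We first study a system that always has calls waiting. We then bound the queue length, and finally compare systems that are started at different times.

### 3.1. Monotonicity and the saturated system

We allow $s$ in (1) to be any right-continuous, integer-valued step function bounded above by $\kappa\lambda$. This is convenient because, for the calls behind it, a call that stays in service until time $v$ has the same effect as lowering $s$ by one until time $v$.

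Let $Q_t$ be the number of calls that arrive before $t$ but do not start before $t$. Let $R_t$ be the largest residual service time at $t$ among the calls that started before $t$, or zero if none remains. Let $\mathcal H_t$ be generated by the arrivals before $t$ and the service times of the calls that start before $t$.

Since $b_k$ is determined by the arrival times and $\sigma_1,\dots,\sigma_{k-1}$, the service times not used before $t$ are i.i.d. given $\mathcal H_t$ and all arrival times. The arrivals from $t$ on are independent of $\mathcal H_t$.

The first lemma is a standard sample path comparison.

**Lemma 1.** Suppose that the calls of one system can be matched, in order, with some of the calls of a second system, so that each call arrives no later and needs no more service than its partner. If the first system has at least as many agents at all times, then each call starts no later than its partner.

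*Proof.* Use induction on $k$, and let $t$ be the start time of the partner of call $k$. Then $t\ge\max(a_k,b_{k-1})$. Every call $j<k$ that is unfinished at $t$ has an unfinished partner. Hence $t$, if finite, belongs to the set in (1). □

**Lemma 2.** The expected number of starts in an interval $[t,t+1)$ is at most $C\lambda$. Furthermore,
$$
P[R_t>x]\le C\lambda e^{-x/\kappa}\quad(x\ge0),\qquad E\sum_j(1+\rho_j)\le C\lambda,
$$
where the $\rho_j$ are the residual service times of the calls that started before $t$ and are still in service. There are at most $\kappa\lambda$ such calls.

*Proof.* By (1), at most $\kappa\lambda$ calls are ever in service together. Calls with $\sigma_k\ge1/\kappa$ that start in a half-open interval of length $1/\kappa$ are in service together. So at most $\kappa^2\lambda$ such calls start in $[t,t+1)$. As $b_k$ and $\sigma_k$ are independent, the expected number of all starts there is at most $\kappa^3\lambda$.

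Now group the calls by the interval $[t-j-1,t-j)$ in which they start. The same independence bounds the two displayed quantities by $C\lambda\sum_{j\ge0}P[\sigma>x+j]$ and $C\lambda\sum_{j\ge0}E[(1+\sigma)\mathbf 1\{\sigma>j\}]$, respectively. The exponential moment completes the proof. □

The proof uses only that the arrival times are independent of the service times. It therefore also applies to the *saturated system from time $u$*, in which infinitely many calls arrive at an empty system at time $u$. Saturated systems are a familiar tool in stability theory (Baccelli and Foss, 1995). Let $D(u,t)$ be the number of starts in $[u,t)$ in this system. Write $d(u,t)$ for its mean, or $d_s(u,t)$ when the staffing function needs to be shown.

**Lemma 3.**

1. If $I=[v,v+x)$, then $d_s(u,t)-d_{s-\mathbf 1_I}(u,t)\le\kappa(1+\kappa x)$.
2. For integers $u\le t$ and $0\le\theta\le c$,
$$E\big[e^{-\theta(D(u,t)-d(u,t))}\big]\le e^{C\theta^2\lambda(t-u)}.$$

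*Proof.* Write $D=D(u,t)$ and $M_k=E[D\mid\sigma_1,\dots,\sigma_k]$. Given $\sigma_1,\dots,\sigma_{k-1}$, the calls $k,k+1,\dots$ form a saturated system from time $b_k$ with staffing function $s_k(z)=s(z)-\#\{j<k:b_j+\sigma_j>z\}$. On $\{b_k<t\}$ define
$$
h_k(x)=d_{s_k}(b_k,t)-d_{s_k-\mathbf 1_{[b_k,b_k+x)}}(b_k,t).
$$
By lemma 1 this function is nonnegative and nondecreasing. On the same event, $M_{k-1}=k-1+d_{s_k}(b_k,t)$ and $M_k=k+d_{s_k}(b_k,t)-h_k(\sigma_k)$. Hence
$$
M_k-M_{k-1}=\big(1-h_k(\sigma_k)\big)\mathbf 1\{b_k<t\}.\tag{4}
$$
It follows that $h_k(\sigma_k)$ has conditional mean one, and therefore $h_k(1/\kappa)\le\kappa$.

1. First suppose $x\le1/\kappa$. Let $k$ be the first call with $b_k\ge v$ under $s$. Whether a given call is this one is determined by the earlier service times. Lowering the staffing on $I$ does not affect the calls before $k$, and the other calls still cannot start before $b_k$. Moreover, $I\cap[b_k,\infty)\subseteq[b_k,b_k+1/\kappa)$. The conditional expected loss is thus at most $h_k(1/\kappa)\le\kappa$ if $b_k<t$, and zero otherwise. This holds for every staffing function. For general $x$, split $I$ into at most $1+\kappa x$ such intervals and lower the staffing on them one at a time.

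2. Part 1, applied to $s_k$, gives $h_k(x)\le\kappa(1+\kappa x)$. The differences (4) have conditional mean zero and absolute value at most $C(1+\sigma_k)$. A second-order expansion therefore gives, for $0\le\vartheta\le c$ and a constant $C_0$,
$$
E\big[e^{-\vartheta(M_k-M_{k-1})}\mid\sigma_1,\dots,\sigma_{k-1}\big]\le\exp\big(C_0\vartheta^2\mathbf 1\{b_k<t\}\big).
$$
So $\exp(-\vartheta(M_k-M_0)-C_0\vartheta^2\min(k,D))$ is a supermartingale. Fatou's lemma yields $E[e^{-(\vartheta+C_0\vartheta^2)D}]\le e^{-\vartheta E[D]}$. With $\theta=\vartheta+C_0\vartheta^2$, we obtain $E[e^{-\theta(D-E[D])}]\le e^{C_0\theta^2E[D]}$. Finally, $E[D]\le C\lambda(t-u)$ by lemma 2. □

For integers $u\le t$ define the net input $W(u,t)=N[u,t)-D(u,t)$, with the two terms independent, and let $m(u,t)=E[W(u,t)]$. Lemma 3 and the Poisson moment generating function give
$$
E\big[e^{\theta(W(u,t)-m(u,t))}\big]\le e^{C\theta^2\lambda(t-u)},\qquad0\le\theta\le c.\tag{5}
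$$
There is also a constant $C_1$ such that
$$
m(u,t)\le m(u,v)+m(v,t)+C_1\lambda,\qquad u\le v\le t.\tag{6}
$$
To see this, condition the saturated system from $u$ on its history up to $v$. It continues as a saturated system from $v$ with staffing $s-\sum_j\mathbf 1_{[v,v+\rho_j)}$. By lemmas 2 and 3, these reductions cost at most $C_1\lambda$ starts in expectation.

### 3.2. Adequate service implies a short queue

Say that a plan is *adequate through period $J$* if its service level is at least $1/(2\kappa)$ in periods $1,\dots,J$. On its face, this only makes the queue short with some fixed positive probability. The next lemma shows that it also forces spare capacity over long intervals.

**Lemma 4.** If $y\in Y$ is adequate through period $J$, then
$$
m(u,t)\le C\lambda-c(t-u)\qquad\text{for all integers }0\le u\le t\le J-1.
$$

*Proof. Step 1: a fixed probability of a short queue.* If any call of period $t+1$ is on time, then all $Q_t$ waiting calls start in $[t,t+1+\tau]$. By lemma 2, more than $K$ calls start in this interval with probability at most $C\lambda/K$. Also, $N^{t+1}$ is independent of $Q_t$, and its second moment is at most $(1+\kappa)(\Lambda^{t+1})^2$. The Cauchy–Schwarz inequality gives
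$$
\frac1{2\kappa}\le\frac{E[S^{t+1}]}{\Lambda^{t+1}}\le P[Q_t\le K]+C\sqrt{\lambda/K}.
$$
Taking $K$ to be a large constant multiple of $\lambda$, we get
$$
P[Q_t\le K]\ge q:=1/(4\kappa),\qquad t=0,\dots,J-1.\tag{7}
$$

Suppose that $[u,t)$ is divided into blocks. Give each block its own i.i.d. sequence of service times, to be handed out in order to the calls that start in that block. This leaves the law of the system unchanged. By lemma 1, the number of starts in a block is at most that of the saturated system that begins with the block and uses the same sequence. Thus the blocks have independent net inputs, and $Q_t$ is at least the total net input of any final run of blocks.

*Step 2: a crude bound.* Take a single block, with $u<t$, and abbreviate $W=W(u,t)$ and $m=m(u,t)$. Then $P[W\le K]\ge q$, so
$$
q(m-K)\le E(W-m)^-=E(W-m)^+\le C\sqrt{\lambda(t-u)}.
$$
The last inequality follows from (5) with $\theta=c/\sqrt{\lambda(t-u)}$. Hence
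$$
m(u,t)\le K+C\sqrt{\lambda(t-u)}.\tag{8}
$$

*Step 3: a recent interval with spare capacity.* We claim that there is an integer $L_0\le C\lambda$ with the following property. For each integer $t\in[L_0,J-1]$, some integer $u\in[t-L_0,t)$ satisfies
$$
m(u,t)\le-(C_1+1)\lambda.\tag{9}
$$

Let $L_0=\nu B$, with positive integers $\nu$ and $B$ to be chosen, and suppose that the claim fails at $t$. Let $W_j$ be the net input of the block $[t-jB,t-(j-1)B)$, for $j=1,\dots,\nu$. Put $\zeta_j=W_j-E[W_j]$ and $Z_j=\zeta_1+\dots+\zeta_j$.

By (6) and the failure of (9), we have $E[W_1+\dots+W_j]\ge-(C_1+1)\nu\lambda$ for every $j$. Set $z=K+(C_1+1)\nu\lambda$. By (7), the event $F=\{\max_jZ_j\le z\}$ has probability at least $q$.

We bound $P[F]$ by a first-passage argument of the kind used by Denisov, Sakhanenko, and Wachtel (2018). Stopping the martingale $Z_j$ when it first exceeds $z$ gives
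$$
E[(z-Z_\nu)^+\mathbf 1_F]\le z+E\max_j\zeta_j^+.
$$
Both $(z-Z_\nu)^+$ and $\mathbf 1_F$ are nonincreasing functions of the independent variables $\zeta_j$, so they are nonnegatively correlated (Harris, 1960). The left side is therefore at least $qE[Z_\nu^-]$.

Let $N=N[t-L_0,t)$. Conditioning on the arrivals and applying Jensen's inequality gives
$$
E[Z_\nu^-]\ge E(N-E[N])^-\ge c\sqrt{\lambda\nu B}.
$$
Here we used $E|X|\ge(E X^2)^{3/2}/(E X^4)^{1/2}$ for the centered Poisson variable. On the other hand, (5) with $\theta=c/\sqrt{\lambda B}$ gives
$$
E\max_j\zeta_j^+\le\theta^{-1}\log\Big(1+\sum_jE[e^{\theta\zeta_j}]\Big)\le C\sqrt{\lambda B}\,\log(2\nu).
$$
Combining these inequalities and dividing by $\sqrt{\lambda B}$, we find
$$
c\sqrt\nu\le C\nu\sqrt{\lambda/B}+C\log(2\nu),
$$
with constants that do not depend on $\nu$ or $B$. This is false if we first take $\nu$ to be a large constant and then take $B/\lambda$ to be sufficiently large, but bounded in terms of $\kappa$. The claim follows.

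*Step 4: joining the intervals.* Move backward from $t$ along intervals satisfying (9), and stop at the first endpoint $v$ with $v-u<L_0$. Then $v\ge u$, and the number $k$ of intervals used is at least $(t-u)/L_0-1$. By (6), (8) and (9),
$$
m(u,t)\le m(u,v)-k\lambda\le K+C\sqrt{\lambda L_0}-k\lambda\le C\lambda-c(t-u).\qquad\square
$$

**Lemma 5.** If $y\in Y$ is adequate through period $J$, then $P[Q_t>x]\le C\lambda^2e^{-cx/\lambda}$ for $t=0,\dots,J-1$ and $x\ge0$.

*Proof.* For an integer $u$, let $D_u$ be the number of starts that would occur in $[u,t)$ if the system were continued from its actual state at $u$ with infinitely many calls waiting, using the remaining service times in order.

Suppose $Q_t>0$, and let $k$ be the first call that does not start before $t$. Let $j\le k$ be the last call with $a_j>b_{j-1}$, or let $j=1$ if there is none. Put $u=\lfloor a_j\rfloor+1\le t$. All calls before $j$ start before $u$, so $Q_u\le N[u-1,u)$. From time $u$ on, the arrival times of calls $j,\dots,k$ play no role in (1). Thus exactly $D_u$ calls start in $[u,t)$. It follows that, in all cases and for $\theta>0$,
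$$
e^{\theta Q_t}\le1+\sum_{u=1}^te^{\theta N[u-1,u)}\,e^{\theta(N[u,t)-D_u)}.\tag{10}
$$

Given $\mathcal H_u$, the variable $D_u$ is the count of a saturated system with reduced staffing, and it is independent of $N[u,t)$. By lemmas 2 and 3, its conditional mean is at least $d(u,t)-C\lambda(1+R_u)$. Applying (5) to the reduced staffing function, and then lemma 4, gives
$$
E\big[e^{\theta(N[u,t)-D_u)}\mid\mathcal H_u\big]\le\exp\big(C\theta\lambda(1+R_u)-c\theta(t-u)+C\theta^2\lambda(t-u)\big).
$$
Choose $\theta$ to be a sufficiently small constant multiple of $1/\lambda$. The right side is then at most $Ce^{R_u/(4\kappa)}e^{-c(t-u)/\lambda}$.

We have $E[e^{2\theta N[u-1,u)}]\le C$, and lemma 2 gives $E[e^{R_u/(2\kappa)}]\le C\lambda$. Apply the Cauchy–Schwarz inequality to each term of (10) and sum the geometric series. This gives $E[e^{\theta Q_t}]\le C\lambda^2$, and Markov's inequality finishes the proof. □

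### 3.3. Erasing the distant past

For an integer $0\le u\le i-1$, let $S_u^i$ be the number of calls of period $i$ that are on time when all calls arriving before $u$ are deleted. The other calls keep their service times. This is the backward comparison of Loynes (1962). By lemma 1,
$$
S^i=S_0^i\le S_1^i\le\dots\le S_{i-1}^i\le N^i.\tag{11}
$$

A large call center is rarely empty, so waiting for it to regenerate would give a poor bound. Instead we hide the backlog in the fluctuations of the Poisson process. The argument is a one-sided form of Doeblin's minorization.

**Lemma 6.** There is an integer $L\le C\lambda\chi^4$, depending only on $\kappa$, $\lambda$ and $\delta$, with the following property. If $y\in Y$ is adequate through period $i-1$ and $u(i)=\max(0,i-1-L)$, then
$$
E[S_{u(i)}^i-S^i]\le\delta\Lambda^i/2.
$$

*Proof.* Drop the superscript from $S^i$, and put $\Delta(u)=E[S_u-S_0]$ and $\varepsilon=\delta/4$. Choose integers $r$, $w$ and $L_1$, in that order, by rounding up sufficiently large constant multiples of $\chi$, $\lambda\chi$ and $\lambda\chi^3$. We will show that
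$$
\Delta(u)\le\tfrac12\Delta(v)+\tfrac12\varepsilon\Lambda^i\qquad\text{if }u\ge r\text{ and }v=u+L_1\le i-1.\tag{12}
$$

Let $\mu=E\,N[u,v)$, and define
$$
\mathcal E_1=\{R_{u-r}\le r,\ Q_{u-r}+N[u-r,u)\le w\},\qquad
\mathcal E_2=\Big\{N[u,v)+w\le\mu\Big(1+\frac1{2w}\Big)\Big\}.
$$
Lemmas 2 and 5 and a Poisson tail bound give $P[\mathcal E_1^c]\le\varepsilon/2$. Since $\mu\ge\lambda L_1/\kappa$, our choice of $L_1$ makes $\mu$ at least a large multiple of $w^2\chi$. Chernoff's bound then gives
$$
P[\mathcal E_2^c]\le P\big[N[u,v)>\mu+\mu/(4w)\big]\le e^{-\mu/(48w^2)}\le\varepsilon/2.
$$

Construct an auxiliary system as follows. Delete the arrivals before $u$. Add $w$ arrivals at independent times in $[u,v)$, drawn with density proportional to the arrival rate. Calls arriving from $v$ on keep their service times.

On $\mathcal E_1$, consider the original calls that arrive before $v$ and do not start before $u-r$. There are at most $N[u,v)+w$ of them. Match them, in order, with the last arrivals of the auxiliary system in $[u,v)$, and transfer their service times to their partners. Unmatched auxiliary calls in $[u,v)$ receive new independent service times. Off $\mathcal E_1$, all auxiliary calls in $[u,v)$ receive new service times.

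The matching depends only on $\mathcal H_{u-r}$ and the arrival times. Therefore the auxiliary service times are i.i.d. and independent of the auxiliary arrivals. Let $\tilde S$ be the number of calls of period $i$ that are on time in the auxiliary system. Lemma 1 gives $\tilde S\le S_v$.

On $\mathcal E_1$ we also have $\tilde S\le S_0$. Indeed, each partner arrives no earlier than the original call: adding points to $[u,v)$ can only move its $k$th last point later, and all partners arrive at or after $u$. The original calls that started before $u-r$ have left by time $u$, so they can be placed at the front of the auxiliary system without affecting it. Lemma 1 now applies.

Let $\pi_k=P[N[u,v)=k]$ and $\phi(k)=E[S_v-S_u\mid N[u,v)=k]\ge0$. Given their number, the Poisson arrivals in $[u,v)$ are independent with the density used above. Hence
$$
E[S_v-\tilde S\mid N[u,v)=k]=\phi(k+w).
$$
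For every value $k$ allowed by $\mathcal E_2$,
$$
\frac{\pi_{k+w}}{\pi_k}\ge\Big(\frac\mu{k+w}\Big)^w\ge\Big(1+\frac1{2w}\Big)^{-w}\ge\frac12.
$$
Consequently,
$$
\begin{aligned}
\Delta(v)-\Delta(u)=\sum_k\pi_k\phi(k)
&\ge\tfrac12E[(S_v-\tilde S)\mathbf 1_{\mathcal E_2}]\\
&\ge\tfrac12E[(S_v-S_0)\mathbf 1_{\mathcal E_1\cap\mathcal E_2}]\\
&\ge\tfrac12\Delta(v)-\tfrac12\varepsilon\Lambda^i.
\end{aligned}
$$
The last step uses $S_v-S_0\le N^i$ and the independence of $N^i$ from $\mathcal E_1\cap\mathcal E_2$. This proves (12).

Let $k_0=\lceil\log_2(1/\varepsilon)\rceil$ and $L=k_0L_1+r$. If $i-1\le L$, then $u(i)=0$ and there is nothing to prove. Otherwise apply (12) $k_0$ times, beginning with $\Delta(i-1)\le\Lambda^i$. Since $\Delta$ is nondecreasing,
$$
\Delta(u(i))\le\Delta(i-1-k_0L_1)\le(2^{-k_0}+\varepsilon)\Lambda^i\le\delta\Lambda^i/2.\qquad\square
$$

## 4. Convergence of solutions of the sample average approximation

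### 4.1. An exponential bound with a prefactor linear in the horizon

Define $\hat G^i=S_{u(i)}^i-l^iN^i$, with mean $\hat g^i$ and sample average $\hat g_n^i$. By (11), $\hat g_n\ge\bar g_n$. By (1), $\hat G^i$ depends on $y$ only through its components in the window
$$
I_i=\{u(i)+1,\dots,\min(p,i+\kappa)\}.
$$
For each $i$, the number of staffing patterns on this window is at most
$$
\Gamma:=(\kappa\lambda+1)^{L+\kappa+1}\le\exp\big(C\lambda\log^5(\lambda/\delta)\big).
$$
This number does not depend on $p$.

We use one concentration estimate. Since $\kappa\Lambda^i\ge1$, we have $E[\exp(N^i/(\kappa\Lambda^i))]\le e$. Thus, for any function $H$ of a replication with $|H|\le N^i$, Bernstein's inequality for subexponential variables (Vershynin, 2018, section 2.8) gives
$$
P\big[\bar H_n-E[H]\ge\delta\Lambda^i/2\big]\le e^{-cn\delta^2},\tag{13}
$$
where $\bar H_n$ is the sample average.

**Theorem 7.** Suppose that assumption 1 holds and $0<\delta\le1/(2\kappa)$. There are $C,c>0$, depending only on $\kappa$, such that for all $p$ and $n$,
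$$
P\big[\text{some }y\in Y\text{ with }\bar g_n(y)\ge0\text{ is not }\delta\text{-feasible}\big]\le p\exp\big(C\lambda\log^5(\lambda/\delta)-cn\delta^2\big).
$$
The same bound holds with $\hat g_n$ in place of $\bar g_n$.

*Proof.* By (13) and Boole's inequality, with probability at least $1-p\Gamma e^{-cn\delta^2}$ we have
$$
\hat g^i(y)\ge\hat g_n^i(y)-\delta\Lambda^i/2\qquad\text{for all }i\text{ and all }y\in Y.\tag{14}
$$
Assume (14), and let $y$ satisfy $\hat g_n(y)\ge0$. This includes every $y$ with $\bar g_n(y)\ge0$.

We prove $g^i(y)\ge-\delta\Lambda^i$ by induction on $i$. Suppose that the inequality holds in all earlier periods, which is vacuous for $i=1$. Their service levels are then at least $1/\kappa-\delta\ge1/(2\kappa)$, so $y$ is adequate through period $i-1$. Lemma 6 concerns only the deterministic functions $g$ and $\hat g$, so it applies even though $y$ may depend on the sample. Together with (14), it gives
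$$
g^i(y)\ge\hat g^i(y)-\delta\Lambda^i/2\ge\hat g_n^i(y)-\delta\Lambda^i\ge-\delta\Lambda^i.\qquad\square
$$

We can now remove the sum over $Y_1$ from the constant in theorem 8 of AEH.

**Corollary 8.** Suppose that assumption 1 holds and $Y_0^*\ne\emptyset$. Choose $0<\delta\le1/(2\kappa)$ so that every plan in $Y_0^*$ is $\delta$-interior and no plan in $Y_1$ is $\delta$-feasible. Then
$$
P[Y_0^*\subseteq Y_n^*\subseteq Y^*]\ge1-p\Big(|Y_0^*|+e^{C\lambda\log^5(\lambda/\delta)}\Big)e^{-cn\delta^2}.
$$
For the event $\emptyset\ne Y_n^*\subseteq Y^*$, the same bound holds with $|Y_0^*|$ replaced by $1$.

*Proof.* Apply (13) to $H=-G^i(y,\cdot)$. A given $\delta$-interior plan is then infeasible for (3) with probability at most $pe^{-cn\delta^2}$. Theorem 7 bounds the probability that some plan in $Y_1$ is feasible for (3).

Suppose that no plan in $Y_1$ is feasible for (3), and that at least one plan in $Y_0^*$ is. Then (2) and (3) have the same optimal value, and $\emptyset\ne Y_n^*\subseteq Y^*$. Moreover, every plan in $Y_0^*$ that is feasible for (3) belongs to $Y_n^*$. Boole's inequality gives both statements. □

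Such a $\delta$ exists because $Y$ is finite. As in AEH, it depends on the instance, and it may be small when $p$ is large. The next corollary lets the user choose the tolerance.

**Corollary 9.** Suppose that assumption 1 holds, $0<\delta\le1/(2\kappa)$, $0<\eta<1$, and a $\delta$-interior plan exists. If
$$
n\ge C\delta^{-2}\big(\lambda\log^5(\lambda/\delta)+\log(p/\eta)\big),\tag{15}
$$
then with probability at least $1-\eta$ problem (3) is feasible and all its optimal solutions are $\delta$-solutions.

*Proof.* Apply theorem 7, and apply (13) to one cheapest $\delta$-interior plan. □

### 4.2. A cutting plane method

The cutting plane method of AEH requires concave sample service levels and their subgradients, and its termination proof allows on the order of $|Y|$ iterations. Atlason, Epelman, and Henderson (2008) weaken concavity to pseudoconcavity, and Forbes et al. (2021) derive cuts from monotonicity alone. Restricting monotonicity cuts to the windows $I_i$ gives an iteration bound that is linear in $p$.

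**Algorithm 1.**

*Initialization.* Draw $n$ replications, and begin with no cuts.

*Step 1.* Minimize $f$ over the plans in $Y$ that satisfy all cuts. If there are none, report infeasibility. Otherwise call the minimizer $z$.

*Step 2.* If $\hat g_n(z)\ge0$, return $z$.

*Step 3.* For each $i$ with $\hat g_n^i(z)<0$, add the disjunctive cut "$y^j\ge z^j+1$ for some $j\in I_i$." Return to step 1.

**Corollary 10.** Under the hypotheses of corollary 9, including (15), algorithm 1 stops within $1+p\Gamma$ iterations. With probability at least $1-\eta$ it returns a $\delta$-solution.

*Proof.* Each iteration except the last excludes a new pair consisting of a period and a pattern on its window. There are at most $p\Gamma$ such pairs.

By lemma 1, $\hat g_n^i$ is nondecreasing in $y$. So no cut removes a plan with $\hat g_n(y)\ge0$, and the algorithm minimizes $f$ over these plans. They include all plans feasible for (3). The proof of corollary 9 now applies, using the last statement of theorem 7. □

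This is a bound on the number of iterations. It does not bound the work needed in step 1.

## 5. Lower bounds on the sample size

In this section we show that both terms in (15) are needed, and that the Poisson assumption cannot simply be dropped. All constants here are absolute.

In each example the tours are single periods of unit cost, and no agents are scheduled after time $p$. Only certain listed schedules are permitted, as the formulation of AEH allows. The set $Y$ consists of the plans that lie below a listed schedule. By lemma 1, if a schedule is not $\delta$-feasible, then neither is any plan below it.

### 5.1. Dependence on the horizon

**Proposition 11.** For $p\ge2$ and $0<\delta\le c$, there are $p+1$ instances that differ only in their arrival rates, satisfy assumption 1 with $\lambda=1$ and an absolute $\kappa$, and have $\delta$-interior plans, such that the following holds. Any rule that maps $n$ replications to a plan, and returns a $\delta$-solution with probability at least $3/4$ in each instance, has $n\ge c\delta^{-2}\log p$.

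*Proof.* Let $\sigma\equiv1$ and $\tau=0$. Schedule $y_0$ has $B\ge2$ agents in every period. For $i=1,\dots,p$, schedule $y_i$ has one agent in period $i$ and $B$ elsewhere. Under $P_0$ the arrival rate is $1$. Under $P_i$ it is lowered to $1-\theta$ in period $i$, where $\theta\le1/2$.

In a period $j$ with $B$ agents, $Q_j\le N^j+(Q_{j-1}-B)^+$. Under any listed schedule, $Q_j$ therefore exceeds the solution of the stable recursion $Q_j'=N^j+(Q_{j-1}'-2)^+$ by at most $2$. So the queue lengths are tight, uniformly in $j$, $B$, the schedule and the instance.

If period $j$ has $B$ agents and $Q_{j-2}+N^{j-1}+N^j\le B$, then all its calls are on time. (Terms with nonpositive indices are zero.) Fix $B$ so large that every period with $B$ agents has service level at least $0.9$, and $P[Q_j\le B]\ge1/2$ for all $j$. Under $y_i$, the system is empty at time $i-1$ whenever $Q_{i-3}\le B$ and $N^{i-2}=N^{i-1}=0$. This event has probability at least $e^{-2}/2$.

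Let $e_i$ be the service level of period $i$ under $y_i$ and $P_0$. At most one call starts in that period, so $c\le e_i\le1-e^{-1}$. Set $l^i=e_i+2\delta$. For small $\delta$, the schedule $y_0$ is $\delta$-interior in every instance. Under $P_0$, none of $y_1,\dots,y_p$ is $\delta$-feasible.

We obtain $P_i$ from $P_0$ by deleting each call of period $i$ independently with probability $\theta$. Retained calls that were on time remain so. Under $y_i$, one late call becomes on time if the system is empty at $i-1$, exactly two calls arrive in period $i$, and only the first is deleted. Thus
$$
E_i[S^i]\ge(1-\theta)e_i+c_1\theta(1-\theta)
$$
for an absolute $c_1>0$. Taking $\theta=3\delta/c_1$ makes $y_i$ $\delta$-interior under $P_i$.

A $\delta$-solution therefore costs $f(y_0)$ under $P_0$, and less under every other $P_i$. Hence the total variation distance between $P_0^n$ and $p^{-1}\sum_{i\ge1}P_i^n$ is at least $1/2$. We finish with the usual second-moment bound for a mixture. Under $P_0^n$ the $p$ likelihood ratios are independent, with mean $1$ and second moment $e^{n\theta^2}$. The distance is thus at most $\frac12\sqrt{(e^{n\theta^2}-1)/p}$, which gives $n\theta^2\ge\log p$. □

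### 5.2. Dependence on the call volume

The next example has many schedules that are statistically equivalent but react to different service times. The optimizer gains a little on the sample in each part of the horizon, and the queue accumulates these gains.

**Proposition 12.** Let $0<\delta\le c$, and let $\lambda\ge C\log(1/\delta)$ be a multiple of $4$. There is an instance with $p\le\lambda$ that satisfies assumption 1 with $\kappa=25$ and has a $\delta$-interior plan, and there is a sample size
$$
n\ge\frac{c\lambda}{\delta^2\log^2(\lambda/\delta)},
$$
such that with probability at least $1/2$ problem (3) is feasible and none of its optimal solutions is $\delta$-feasible.

*Proof.* Let $T=\lfloor\lambda/(C_2\chi)\rfloor$ for a large constant $C_2$, and let $p=5T+11$. The condition on $\lambda$ lets us assume that $T$ exceeds any given constant. Calls arrive at rate $\lambda/2$, service times are $1$ or $2$ with equal probability, and $\tau=25$. The targets are $l^i=1/2$ for $i<p$ and $l^p=1/2+2\delta$.

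A *cheap* schedule has no agents in the first ten periods. It then has $T$ blocks of five periods, each staffed by one of the patterns
$$
(\lambda,\lambda,0,\lambda,0)\qquad\text{or}\qquad(\lambda,0,\lambda,\lambda,0),
$$
and it has $21\lambda/4$ agents in the last period. All $2^T$ cheap schedules are permitted, and they have equal cost. We also permit one *safe* schedule, which uses the first pattern throughout and has $6\lambda$ agents in the last period.

Suppose for the moment that calls are always waiting. At the start of a block, let $U$ be the number of calls of length $1$ among the next $\lambda$ calls, and let $U'$ be that number among the following $\lambda$. The first pattern serves $2\lambda+U$ calls, and the second serves $2\lambda+U'$. In either case all these services end within the block, and the $2\lambda$ calls that determine $U$ and $U'$ are among those served.

Let $V_j$ be the value, $U$ or $U'$, selected in block $j$. Define
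$$
\tilde Q_j=N[0,10+5j)-\sum_{h\le j}(2\lambda+V_h),
$$
and let $\mathcal E$ be the event that $|\tilde Q_j-5\lambda|\le\lambda/8$ for $j=0,\dots,T$ and $|N^p-\lambda/2|\le\lambda/8$.

On $\mathcal E$, each block of the actual system begins with more than $3\lambda$ calls waiting, so $\tilde Q_j$ is the actual queue length. Each of these queues is served within three further blocks or at the start of the last period. Hence all calls arriving before the last period are on time. In the last period, the safe schedule answers every call on time, while a cheap schedule has
$$
S^p=21\lambda/4-\tilde Q_T.\tag{16}
$$

For a fixed schedule the $V_j$ are independent $\mathrm{Bin}(\lambda,1/2)$ variables, and $E[\tilde Q_j]=5\lambda$. Chernoff bounds give
$$
P[\mathcal E^c]\le CTe^{-c\lambda/T}\le(\delta/\lambda)^4\tag{17}
$$
when $C_2$ is large. Both sides of (16) have second moment at most $C\lambda^2$. By the Cauchy–Schwarz inequality, every cheap schedule therefore has $E[S^p]\le\lambda/4+\delta\lambda/4$, and so is not $\delta$-feasible. In the same way, the safe schedule is $\delta$-interior.

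Now choose a cheap schedule from the sample. Proceed block by block in the system with calls always waiting, and select the pattern for which the total of $U$ or $U'$ over the $n$ replications is larger. Each choice inspects only service times used in that block. Hence the vectors of selected values are i.i.d. across blocks. In each replication $V_j$ has mean $\lambda/2+\gamma/n$, where $2\gamma$ is the mean absolute difference of two independent $\mathrm{Bin}(n\lambda,1/2)$ variables. Thus $c\sqrt{n\lambda}\le\gamma\le\sqrt{n\lambda}$.

Take $n=\lfloor c_2T^2/(\lambda\delta^2)\rfloor$. By choosing first $c_2$ and then the upper limit on $\delta$ small enough, we ensure that $n$ has the asserted size, that $n\le\lambda/\delta^2$, and that
$$
2\delta\lambda\le T\gamma/n\le\lambda/16.
$$
The selection thus shifts the mean of each $\tilde Q_j$ by at most $\lambda/16$. Also, $|V_j-\lambda/2|\le|U-\lambda/2|+|U'-\lambda/2|$, so $V_j-E[V_j]$ is sub-Gaussian with variance parameter $C\lambda$. Therefore (17) holds for the selected schedule as well, and $\mathcal E$ occurs in all $n$ replications with probability at least $3/4$.

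In that case the first $p-1$ sample constraints hold, and $\bar g_n^p$ equals the sample average of $21\lambda/4-\tilde Q_T-l^pN^p$. This average has mean $T\gamma/n-\delta\lambda\ge cT\sqrt{\lambda/n}$ and variance at most $CT\lambda/n$. By Chebyshev's inequality, it is negative with probability at most $C/T\le1/4$.

So with probability at least $1/2$ a cheap schedule is feasible for (3). Every optimal solution of (3) then lies below a cheap schedule and is not $\delta$-feasible. □

### 5.3. Arrivals that are not Poisson

Theorem 8 of AEH asks only that the call counts have exponential moments. In that generality the prefactor must be exponential in $p$.

**Proposition 13.** For $p=4T+1$ and $0<\delta\le1/8$, there is an instance with at most three calls per period that has a $\delta$-interior plan and satisfies assumption 1 with $\lambda=1$ and $\kappa=3$, except that the arrivals are not Poisson. For $1\le n\le T/8$, with probability at least $1/2$ problem (3) is feasible and none of its optimal solutions is $\delta$-feasible.

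*Proof.* Let $\sigma\equiv1$, $\tau=3$ and $l^i=3/4$. Calls arrive at the starts of periods. There are $T$ blocks of four periods, followed by a final period with one call. A normal block has arrival counts $(3,1,1,1)$. One uniformly chosen block is special, and has counts $(2,1,1,2)$ or $(1,3,1,1)$ with equal probability.

A cheap schedule staffs each block by $(2,1,1,2)$ or $(1,2,2,1)$ and has one agent in the final period. The safe schedule uses the first pattern throughout and has two agents in the final period.

Direct calculation shows that under either pattern a normal block preserves a queue of length zero or one. The first pattern clears the first type of special block and leaves one call from the second type. The second pattern does the reverse. No period ends with more than three calls waiting, and every call before the final period is on time. Under a cheap schedule, the final call is on time exactly when the special block was cleared. Thus every cheap schedule has service level $1/2$ in the final period, while the safe schedule has service level $1$ throughout.

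The expected fraction of replications that share their special block with another replication is at most $n/T\le1/8$. With probability at least $1/2$, this fraction is at most $1/4$. A single cheap schedule then clears the special blocks of all the other replications, and so is feasible for (3). The conclusion follows as in proposition 12. □

## 6. Conclusions

For $M(t)/G/s(t)$ queues satisfying assumption 1, we have shown that the sample average approximation needs a number of replications that is only logarithmic in the horizon. A plan that nearly meets its earlier targets has a memory of $O(\lambda\log^4(\lambda/\delta))$ periods, and this limits how closely a plan can be fitted to the sample. The examples show that both terms of the bound are needed, apart from powers of $\log(\lambda/\delta)$.

Several questions remain. We do not know the correct power of this logarithm. Our proof uses an exponential moment and so does not cover lognormal service times. It would also be useful to identify the models with random arrival rates for which theorem 7 survives, and to treat skill-based routing, where lemma 1 is no longer available.
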